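# A Depth Threshold for the Control of a Batch by One Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much control a single input has over the scores that a batch-normalized network assigns to the rest of its batch. Consider a random network of depth $L$ and an orthonormal batch of size $B$. Let one sample move by a distance of order $\varepsilon$ in $p$ directions that change no norm or inner product in the batch. We show that this sample can force any scale-free event of probability $e^{-H}$ once the depth slightly exceeds the solution of
$$H=\frac p2\log\Big(1+\frac{\varepsilon^2\lambda^L}{B^2}\Big),$$
where $\lambda$ is the mean field rate of gradient explosion. For ReLU, this holds at polynomial width. At infinite width the formula is sharp for the task of choosing which samples score highest, with a transition window logarithmic in the threshold depth. In a ReLU network, one real parameter of one sample gains the ability to put any subset of the other samples on top at depth about $3.62B$. With $p\ge B$ parameters, this happens at depth about $\log_\lambda(B^3/(p\varepsilon^2))$.

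## 1 Introduction

Batch normalization (Ioffe & Szegedy, 2015) makes the output for each sample depend on the other samples in its batch. In one layer the dependence is weak, since a sample contributes a fraction $1/B$ of the batch statistics. It is therefore often treated as noise.

Depth changes this picture. Yang et al. (2019) developed a mean field theory of batchnorm and showed that, at its symmetric fixed point, squared gradients grow by a factor $\lambda>1$ per layer. Their Figure 2 follows two batches that differ in one sample and become unrelated as they propagate. That experiment suggests a question which, to our knowledge, has not been posed: *at what depth can one sample choose the outputs of all the others?*

Decorrelation alone does not answer it. There are exponentially many outcomes to choose from, and the sample may have only one degree of freedom.

**Our Contributions.** We determine this depth. Theorem 1 gives a depth at which one sample can force every event of a given probability. For ReLU it holds at polynomial width, even though the relevant inputs can be exponentially close to each other. Theorem 2 is a matching lower bound at infinite width. Both bounds are uniform in the batch size, the size and dimension of the perturbation, and the probability of the target. Theorem 4 extends the positive result to any linearly independent batch that converges to a stable symmetric fixed point.

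The threshold has the form of Shannon's capacity formula for $p$ Gaussian channels, with signal-to-noise ratio $\varepsilon^2\lambda^L/B^2$. This gives the explosion rate an operational meaning. Once the ratio is large, each further layer gives each coordinate of one sample $\frac12\log\lambda$ nats of control over the others.

## 2 Related Work

The closest work is Yang et al. (2019). We use its model, its explosion rate and its eigenvalues for the linearized forward dynamics. Its cross-batch analysis gives the decay rate of correlations near zero. We need the whole passage from nearly identical batches to nearly independent ones, with constants independent of $B$. Joudaki et al. (2023) compare finite-width Gram matrices with their mean field limit under an ergodicity assumption. Their errors are polynomially small in the width, which does not resolve the distances that arise here.

Labatie (2019) studied the exploding input sensitivity of batchnorm networks, and Galloway et al. (2019) linked batchnorm to adversarial vulnerability. Soleymani et al. (2026) prove exponential growth of Lipschitz constants in normalized networks. Wu et al. (2023) showed experimentally that malicious samples in a test batch can alter predictions on benign ones through the batch statistics. For random networks without batchnorm, Bartlett et al. (2021) and De Palma et al. (2021) study the perturbation needed to flip a sample's *own* output. The latter bound suprema of Gaussian processes, as our lower bound does.

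Our main probabilistic tool comes from Borell's (1985) noise stability inequality and its extensions to many vectors by Isaksson & Mossel (2012) and Neeman (2014). We need matrix-valued correlations, and we include the short proof. It is the semigroup argument of Mossel & Neeman (2015) and Neeman (2014). The use of Hermite expansions for layer kernels follows Daniely et al. (2016).

## 3 Theory

We first describe the network and the allowed perturbations. All proofs are in the appendix.

Index the batch by $0,1,\dots,n$, so that $B=n+1$. We call sample $0$ the *attacker* and the others *victims*. Let $G=I_B-\frac1B\mathbf 1\mathbf 1^T$ and $\mathcal U=\operatorname{im}G$. Write $I$ for the identity on $\mathcal U$ and $\gamma=\mathcal N(0,I)$. For $h\in\mathcal U\setminus\{0\}$ define
$$F(h)=\mu^{-1/2}\,G\,\phi\big(\sqrt B\,h/|h|\big),$$
where $\mu>0$ is chosen so that $\mathbb E_\gamma FF^T=I$. This is possible by permutation symmetry, which also gives $\mathbb E_\gamma F=0$.

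A network of width $N$ with $L$ batchnorm layers maps inputs $x_0,\dots,x_n$ to scores $y\in\mathcal U$ by
$$h^0_\alpha=G\,(w_\alpha\cdot x_i)_{i=0}^n,\qquad h^{l+1}_\beta=N^{-1/2}\sum_{\alpha=1}^N W^{l+1}_{\beta\alpha}F(h^l_\alpha),\qquad y=h^L_1 .$$
All weights are independent standard Gaussians. Batchnorm ignores shifts and positive rescalings, so this is the network of Yang et al. (2019) with its scores centered and rescaled. As there, the variance has no stabilizing constant.

Given the earlier layers, the $h^l_\alpha$ are i.i.d. $\mathcal N(0,\Sigma^l)$, and $\Sigma^{l+1}=\frac1N\sum_\alpha F(h^l_\alpha)F(h^l_\alpha)^T$. The same holds jointly for several batches passed through the same weights. By $N=\infty$ we mean the mean field limit, in which these averages become expectations and the scores form a Gaussian process indexed by the batch. The map $\mathrm V(\Sigma)=\mathbb E_{\mathcal N(0,\Sigma)}FF^T$ fixes $I$, which is the symmetric (BSB1) fixed point.

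Let $J$ be the Jacobian of $F$. The rate of gradient explosion, denoted $\lambda_G^\downarrow$ by Yang et al., is
$$\lambda=\tfrac1n\,\mathbb E_\gamma\|J\|_F^2 .$$

**Assumption 1.** The activation $\phi$ is Lipschitz and not affine, and $\phi'$ has bounded variation. The batch size satisfies $B\ge B_0(\phi)$.

This covers ReLU, leaky ReLU, tanh, sigmoid and GELU. Throughout, $c$ and $C$ are positive constants that depend only on $\phi$.

**Stability.** Yang et al. (2019, §3.1.1) show that the derivative of $\mathrm V$ at $I$ is self-adjoint for the Frobenius inner product, with eigenvalues $0,\lambda^\uparrow_{\mathbb L},\lambda^\uparrow_{\mathbb M}$. We call $\phi$ *stable* if these are at most $1-1/B$ in modulus. For ReLU their formulas read
$$\lambda^\uparrow_{\mathbb L}=\frac{B-2}{B+1}+\frac{Br}{B^2-1},\qquad \lambda^\uparrow_{\mathbb M}=\frac{Br}{B+1},\qquad r=\frac{\mathrm J_1'(-1/n)}{1-\mathrm J_1(-1/n)},$$
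where $\mathrm J_1$ is the arccosine kernel. Since $0<r\le\frac{1/2}{1-1/\pi}<\frac34$, ReLU is stable.

**The perturbation.** Until §3.3, let $e,x_1,\dots,x_n$ be orthonormal, and let $\mathbb R^p$ be a subspace of the input space orthogonal to them, with $p\ge1$. The attacker submits
$$x_0(t)=\sqrt{1-|t|^2}\;e+t,\qquad t\in\mathbb R^p,\quad |t|\le\varepsilon\le\tfrac12 .$$
Write $y(t)$ for the resulting scores. The choice of $t$ may depend on the weights. The Gram matrix of the batch does not depend on $t$, so neither does any single-batch mean field covariance.

For $H\ge1$ define
$$L_*(H)=\max\Big\{0,\ \log_\lambda\Big(\frac{B^2}{\varepsilon^2}\big(e^{2H/p}-1\big)\Big)\Big\}.\tag{1}$$

### 3.1 Control Above the Threshold

A *target* is a Borel set $A\subseteq\mathcal U$ invariant under positive scaling. The attacker *forces* $A$ if $y(t)\in A$ for some $|t|\le\varepsilon$.

**Theorem 1 (One sample controls the batch).** *Let $H\ge1$. Fix at most $e^H$ targets, each with $\gamma(A)\ge e^{-H}$, and suppose that*
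$$L\ge L_*(H)+C\log(2+H/p).$$
*Suppose also that $N=\infty$, or that $\phi$ is stable and $N\ge(BLp)^C$. Then, with probability at least $1-2e^{-H}$, the attacker can force every one of the targets.*

For example, taking $H=\log n!$ lets the attacker impose any ranking on the victims.

The proof follows two values of $t$ at distance $\sigma$. The first layer spreads their difference to every direction of $\mathcal U$, with variance at least $c\sigma^2/B^2$. Each later layer multiplies this variance by nearly $\lambda$ until it saturates. A Gaussian comparison inequality then shows that sufficiently many partly decorrelated score vectors cannot all miss a target.

### 3.2 No Control Below the Threshold

For a set $S$ of $k$ victims, with $1\le k<n$, let $A_S$ be the event that every victim in $S$ scores at least as high as every other victim. By symmetry, $\gamma(A_S)=\binom nk^{-1}$.

**Theorem 2 (The threshold is sharp).** *Let $N=\infty$ and $H=\log\binom nk$. If*
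$$1\le L\le L_*(H)-C\log(2+L_*(H)),$$
*then the attacker can force $A_S$ with probability at most $2/H$.*

The proof uses a second backward eigenvalue of Yang et al., $\lambda_{\mathbb L}^\downarrow$. The squared sensitivity of the victims to the attacker is governed by $\big(\lambda^L-(\lambda_{\mathbb L}^\downarrow)^L\big)/n$. The two eigenvalues differ by $O(1/B)$, which supplies the second factor of $B$ in (1).

**Corollary 3 (Complete control).** *Let $N=\infty$ and*
$$L_c=\max\big\{0,\ \log_\lambda\big(B^2\varepsilon^{-2}(4^{n/p}-1)\big)\big\}.$$

1. *If $L\ge L_c+C\log(2+L_c)$, then with probability at least $1-2^{1-n}$ the attacker can force $A_S$ for every $S$.*
2. *If $1\le L\le L_c-C\log(2+L_c)$, then a given $A_S$ with $|S|=\lfloor n/2\rfloor$ can be forced with probability at most $C/n$.*

For ReLU, $\lambda\to\pi/(\pi-1)$ as $B\to\infty$ (Yang et al., 2019, §3.1.2). With $p=1$ and fixed $\varepsilon$, this gives
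$$L_c\sim\frac{\log4}{\log(\pi/(\pi-1))}\,B\approx3.62\,B .$$
For $B\le p\le B^3/\varepsilon^2$, it gives $L_c=\log_\lambda\big(B^3/(p\varepsilon^2)\big)+O(1)$.

### 3.3 General Input Batches

Now let $x_0,\dots,x_n$ be any linearly independent inputs. Write $x_0=x_\parallel+\varrho e$, where $x_\parallel$ lies in the span of the victims and the unit vector $e$ is orthogonal to them. With $\mathbb R^p$ orthogonal to all the inputs, set $x_0(t)=x_\parallel+\varrho(\sqrt{1-|t|^2}\,e+t)$. This again preserves the Gram matrix.

**Theorem 4 (Control throughout the basin of attraction).** *Let $N=\infty$ and let $\phi$ be stable. Suppose that $\Sigma^l\to I$ for this batch. Then Theorem 1 holds with $L_0$ additional layers, where $L_0$ depends only on $\phi$ and the Gram matrix of the batch.*

In particular, $L_0$ does not depend on $p$, $\varepsilon$ or $H$. The convergence hypothesis is the standing assumption of Yang et al. We make no claim about which batches satisfy it.

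## 4 Conclusion

In a deep batchnorm network at initialization, one sample can dictate the outputs of the others without changing the geometry of the batch. The depth at which this begins is given by a capacity formula built from the rate of gradient explosion.

Our lower bound is proved only at infinite width, for orthonormal batches and perturbations that preserve the Gram matrix. Our upper bound shows that a successful perturbation exists, and does not address the cost of finding it. We have not studied trained networks.

## A Notations

Let $q=\sqrt{B/n}\,Ge_0$ be the unit vector of $\mathcal U$ in the attacker's direction. Thus $q_0=\sqrt{n/B}$ and $q_i=-1/\sqrt{nB}$ for $i\ge1$. Let $P=I-qq^T$. It projects onto the vectors that are supported on the victims and sum to zero. By Schur's lemma, an operator on $\mathcal U$ that commutes with permutations of the victims is a combination of $qq^T$ and $P$.

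For $h\ne0$ put $u=h/|h|$, $z=\sqrt B\,u$ and $\omega=\sqrt B/|h|$. Almost everywhere,
$$J(h)=\mu^{-1/2}\,\omega\,G\operatorname{diag}(\phi'(z))\,(G-uu^T).\tag{2}$$
Under $\gamma$, the variables $\omega$ and $u$ are independent, $\mathbb E\omega^{16}\le C$, and $z_1$ has density at most $C$. As $B\to\infty$, $(z_1,z_2)$ converges in law to independent standard normals $(\zeta_1,\zeta_2)$, with bounded fourth moments. Hence
$$\mu=\tfrac12\mathbb E(\phi(z_1)-\phi(z_2))^2\to\operatorname{Var}\phi(\zeta_1)>0 .$$
It follows that $F\in W^{1,2}(\gamma)$ and
$$|F|^2\le CB,\qquad |u-u'|\le\frac{2|h-h'|}{|h|},\qquad |F(h)-F(h')|\le C\omega|h-h'|.\tag{3}$$

For two batches, let $(h,h')$ be the jointly Gaussian preactivations of one neuron at layer $l$, given the earlier layers. Their covariances are $\Sigma^l$ and $\Sigma'^{\,l}$. Put $Q^l=\operatorname{Cov}(h'\mid h)$, and let $\theta_l$ be the largest number with $Q^l\succeq\theta_l\Sigma'^{\,l}$. After whitening, the cross-covariance of $h$ and $h'$ has operator norm $\sqrt{1-\theta_l}$. Linear regression gives
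$$v^TQ^{l+1}v=\min_w\ \widehat{\mathbb E}\big(v\cdot F(h')-w\cdot F(h)\big)^2,\tag{4}$$
where $\widehat{\mathbb E}$ is the average over neurons, or the expectation if $N=\infty$.

For orthonormal inputs and settings $t,t'$, the cross-covariance at layer $0$ is
$$I-\theta qq^T,\qquad \theta=\tfrac n{2B}|x_0(t)-x_0(t')|^2\in\big[\tfrac14|t-t'|^2,\ |t-t'|^2\big].\tag{5}$$
In particular $\theta\le1$ and $Q^0\succeq\theta qq^T$.

## B A Guide to the Rest of the Appendix

Appendix C collects three Gaussian tools. Appendix D bounds the cross-batch dynamics uniformly in $B$. Appendix E proves Theorems 1 and 4, and Appendix F proves Theorem 2 and Corollary 3.

## C Techniques

### C.1 Resampling

For $0\preceq D\preceq\Sigma$ with $\Sigma\succ0$, take independent $\xi\sim\mathcal N(0,\Sigma-D)$ and $g,g'\sim\mathcal N(0,D)$. Define
$$\mathcal R_\Sigma(D)=\mathbb E\operatorname{Cov}\big(F(\xi+g)\mid\xi\big)=\tfrac12\,\mathbb E\big(F(\xi+g)-F(\xi+g')\big)^{\otimes2},$$
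and let $\mathcal T(D)=\mathbb E_\gamma JDJ^T$.

**Lemma 5.**

1. $\mathcal R_\Sigma(\theta D)\succeq\theta\,\mathcal R_\Sigma(D)$ *for* $0\le\theta\le1$.
2. $\mathcal R_I(D)\preceq\mathcal T(D)$.
3. *If $N=\infty$ and $0\preceq D\preceq Q^l$, then* $Q^{l+1}\succeq\mathcal R_{\Sigma'^{\,l}}(D)$.

*Proof.* Given $\xi$, expand $v\cdot F(\xi+g)$ in Hermite polynomials of $g$. This gives $v^T\mathcal R_\Sigma(\theta D)v=\sum_{j\ge1}a_j(1-(1-\theta)^j)$ with $a_j\ge0$, and part 1 follows. Part 2 is the Gaussian Poincaré inequality in $g$.

For part 3, write $h'=\xi+g$ with $g\sim\mathcal N(0,D)$ independent of $(h,\xi)$. The second moment in (4) is at least the mean conditional variance given $(h,\xi)$. ∎

### C.2 Hitting a Rare Set

**Lemma 6.** *Let $H\ge1$, $0\le\rho<1$ and*
$$s=\frac{\sqrt{2H}+2\sqrt{\rho H}}{\sqrt{1-\rho}},\qquad M\ge9s^3e^{s^2/2}.$$
*Let $Y_1,\dots,Y_M$ be jointly Gaussian, each with law $\gamma$, and suppose $\|\mathbb EY_iY_j^T\|_{\rm op}\le\rho$ for $i\ne j$. If $\gamma(A_j)\ge\frac12e^{-H}$ for all $j$, then*
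$$\Pr(Y_j\notin A_j\text{ for all }j)\le e^{-2H}.$$

*Proof.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $Z_j=\sqrt\rho\,g_0+\sqrt{1-\rho}\,g_j$ with independent standard normals $g_0,\dots,g_M$. Let $\Psi$ be the distribution function of $Z$, and set $\Lambda(x)=\Psi(a)$ with $a_j=\Phi^{-1}(x_j)$. The function $\Lambda$ is smooth on $(0,1)^M$ and continuous on $[0,1]^M$. On $\{0,1\}^M$ it equals $\prod x_j$.

Conditioning on $Z_i$ gives
$$\partial_i\Psi=\varphi(a_i)\Pr\big(Z_j-\rho Z_i\le a_j-\rho a_i\text{ for all }j\ne i\big).$$
Hence $\partial_{ii}\Psi+a_i\partial_i\Psi=-\rho\sum_{j\ne i}\partial_{ij}\Psi$. For $i\ne j$ we therefore have
$$\partial_{ij}\Lambda=\frac{\partial_{ij}\Psi}{\varphi(a_i)\varphi(a_j)}\ge0,\qquad \partial_{ii}\Lambda=-\frac{\rho}{\varphi(a_i)^2}\sum_{j\ne i}\partial_{ij}\Psi .$$

Realize all the $Y_j$ as linear images of one standard Gaussian vector. Let $f_j$ be the Ornstein–Uhlenbeck evolution at time $\tau$ of $\delta+(1-2\delta)\mathbf 1\{Y_j\notin A_j\}$. It remains a function of $Y_j$, so $\nabla f_i\cdot\nabla f_j\le\rho|\nabla f_i||\nabla f_j|$ for $i\neq j$. With $b_i=|\nabla f_i|/\varphi(\Phi^{-1}(f_i))$, integration by parts gives
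$$\frac d{d\tau}\mathbb E\Lambda(f)=-\mathbb E\sum_{i,j}\partial_{ij}\Lambda\;\nabla f_i\cdot\nabla f_j\ \ge\ \rho\,\mathbb E\sum_{i<j}\partial_{ij}\Psi\,(b_i-b_j)^2\ \ge0 .$$
Compare $\tau=0$ with $\tau=\infty$, and then let $\delta\to0$. Since $1-\Phi(\sqrt{2H})\le\frac12e^{-H}$, the probability in the lemma is at most
$$\Pr\big(\max_jZ_j\le\sqrt{2H}\big)\le\Pr\big(g_0<-2\sqrt H\big)+\Phi(s)^M\le\tfrac12e^{-2H}+e^{-3H}\le e^{-2H}.$$
Here we used $1-\Phi(s)\ge e^{-s^2/2}/(6s)$ for $s\ge1$, and $s^2\ge2H$. ∎

### C.3 Neighborhoods of Selection Events

In the next lemma we view $A_S$ as a closed convex cone in $\mathbb R^n$.

**Lemma 7.** *Let $H=\log\binom nk$ with $k=|S|$, and let $Y\sim\mathcal N(0,I_n)$. There is an absolute constant $C_1\ge1$ such that, for $0<\beta<1$,*
$$\Pr\big(\operatorname{dist}(Y,A_S)\le\beta^2\sqrt H\big)\le e^{-H+C_1\beta H}.$$

*Proof.* Since $A_{S^c}=-A_S$, we may assume $k\le n/2$. Then $H\ge k\log(n/k)\ge k\log2$.

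Suppose $Y+v\in A_S$ with $|v|\le\beta^2\sqrt H$, and put $a=\beta\sqrt{H/k}$. At most $\beta^2k$ entries of $v$ exceed $a$ in modulus. Set these entries to zero to obtain $v'$. Let $S'$ index the $k$ largest entries of $Y+v'$, with ties broken in favor of $S$. Then $Y+2a\mathbf 1_{S'}\in A_{S'}$.

We also have $|S\setminus S'|\le\beta^2k$. Otherwise there would be unaltered indices $i\in S\setminus S'$ and $j\in S'\setminus S$. They would satisfy $(Y+v)_j>(Y+v)_i$, contradicting $Y+v\in A_S$.

The number of possible $S'$ is therefore at most $(en/(\beta^2k))^{2\beta^2k}\le e^{C\beta H}$. For each of them, the shift $b=2a\mathbf 1_{S'}$ has $|b|^2=4\beta^2H$. Hölder's inequality with exponent $1/\beta$ gives
$$\Pr(Y+b\in A_{S'})=\mathbb E\big[\mathbf 1_{A_{S'}}(Y)\,e^{b\cdot Y-|b|^2/2}\big]\le e^{-(1-\beta)H}e^{|b|^2/(2\beta)}=e^{-H+3\beta H}.$$
Summing over $S'$ proves the lemma. ∎

## D Cross Batch: Forward Dynamics

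### D.1 Amplification

By permutation symmetry, $\mathcal R_I(\theta I)=\psi(\theta)I$ for a scalar function $\psi$.

**Lemma 8.** *We have $1+c\le\lambda\le C$. The function $\psi:[0,1]\to[0,1]$ is increasing, and*
$$\theta+c\,\theta(1-\theta)\le\psi(\theta)\le\lambda\theta,\qquad \psi(\theta)\ge\lambda\theta\,e^{-C\theta^{1/6}}.$$

*Proof.* Let $nw_j$ be the squared norm of the degree-$j$ Hermite component of $F$. Then
$$w_0=0,\qquad \sum_jw_j=1,\qquad \sum_j jw_j=\lambda,\qquad \psi(\theta)=1-\sum_jw_j(1-\theta)^j .$$
So $\psi$ is increasing, and $\theta+(1-w_1)\theta(1-\theta)\le\psi(\theta)\le\lambda\theta$. Since $\mathbb EFh^T$ is a multiple of $I$,
$$w_1=\Big(\frac{\sqrt B\,\mathbb E|h|}{n}\Big)^2\frac{(\mathbb E\,z_1\phi(z_1))^2}{\mu}\ \longrightarrow\ \frac{(\mathbb E\,\zeta_1\phi(\zeta_1))^2}{\operatorname{Var}\phi(\zeta_1)}.$$
The limit is below $1$ because $\phi$ is not affine. This proves the first pair of inequalities and $\lambda\ge1+c$. The bound $\lambda\le C$ follows from (2).

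Now let $h,h'\sim\gamma$ have cross-covariance $(1-\theta)I$. The Hermite expansion of $J$ gives
$$\lambda-\psi'(\theta)=\tfrac1{2n}\,\mathbb E\|J(h)-J(h')\|_F^2 .$$
By (2),
$$\|J(h)-J(h')\|_F\le C\big(\omega\omega'|h-h'|+\omega|u-u'|+\omega|\phi'(z)-\phi'(z')|\big).$$
The first two terms have second moment at most $CB\theta$, by (3) and Hölder's inequality.

For the third term, note that $\mathbb E(z_1-z_1')^2=\mathbb E|u-u'|^2\le C\theta$. A fixed real number therefore lies between $z_1$ and $z_1'$ with probability at most $Ca+C\theta/a^2$, for any $a>0$. Take $a=\theta^{1/3}$ and integrate against $|d\phi'|$ to get $\mathbb E|\phi'(z_1)-\phi'(z_1')|\le C\theta^{1/3}$. Since $\phi'$ is bounded, Cauchy–Schwarz bounds the second moment of the third term by $CB\theta^{1/6}$.

Thus $\psi(\theta)/\theta\ge\max\{1,\lambda-C\theta^{1/6}\}$, which gives the last inequality. ∎

### D.2 Leakage from One Sample

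Write $\mathcal T(qq^T)=mI+\nu qq^T$.

**Lemma 9.** *We have $\mathcal R_I(qq^T)\succeq cB^{-2}I$ and $0\le m\le CB^{-2}$.*

*Proof.* We have $m=\mathbb E|PJq|^2/(n-1)$. The map $PG$ annihilates $e_0$, and the victims' part of $q$ has norm $B^{-1/2}$. So (2) gives $|PJq|\le C\omega(B^{-1/2}+|u\cdot q|)$. Since $\mathbb E(u\cdot q)^2=1/n$, the bound on $m$ follows.

For the lower bound, symmetry lets us test only $v=q$ and $v=(e_1-e_2)/\sqrt2$. Let $h=\xi+aq$ and $h'=\xi+a'q$, where $\xi\sim\mathcal N(0,P)$ and $a,a'$ are standard normals, all independent. Let $B\to\infty$.

For $v=q$, we have $(z_0,z_0')\to(a,a')$ in probability. The batch averages of $\phi(z)$ and $\phi(z')$ differ by at most $C|u-u'|$, which tends to zero in probability. Hence $\sqrt\mu\,q\cdot(F(h)-F(h'))$ converges in law to $\phi(a)-\phi(a')$.

For a victim $i$, we have $z_i=\sqrt B(\xi_i-a/\sqrt{nB})/\sqrt{|\xi|^2+a^2}$ and $|\xi|^2/B\to1$. Therefore
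$$B(z_i'-z_i)=(a-a')+\tfrac12\xi_i(a^2-a'^2)+o_P(1).$$
The function $\phi'$ is continuous outside a countable set. So $B\sqrt\mu\,(e_1-e_2)\cdot(F(h')-F(h))$ converges in law to
$$\big(\phi'(\zeta_1)-\phi'(\zeta_2)\big)(a-a')+\tfrac12\big(\zeta_1\phi'(\zeta_1)-\zeta_2\phi'(\zeta_2)\big)(a^2-a'^2).$$
The two summands are uncorrelated, and the first is not almost surely zero because $\phi$ is not affine.

Both limits thus have positive second moment, and Fatou's lemma completes the proof. ∎

### D.3 Near the Fixed Point

**Lemma 10.** *Suppose $\|\Sigma-I\|_F\le\delta\le B^{-3}$.*

1. *For all $\theta\in[0,1]$,* $\ \mathcal R_\Sigma(\theta\Sigma)\succeq\big(1-C(B\delta)^{1/7}\big)\psi(\theta)I$.
2. *If $\phi$ is stable, then* $\|\mathrm V(\Sigma)-I\|_F\le(1-\frac1{2B})\delta$.
3. *Every target $A$ has probability at least $\gamma(A)/2$ under $\mathcal N(0,\Sigma)$.*

*Proof.* For part 1, the sum and difference of $\xi+g$ and $\xi+g'$ are independent, and their covariances are scalar multiples of $\Sigma$. By Pinsker's inequality, replacing $\Sigma$ by $I$ changes their joint law by at most $C\delta$ in total variation. So (3) gives
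$$\|\mathcal R_\Sigma(\theta\Sigma)-\psi(\theta)I\|_{\rm op}\le CB\delta .$$
This proves the claim for $\theta\ge\theta_0:=(B\delta)^{6/7}$. For $\theta<\theta_0$, Lemmas 5 and 8 give
$$\mathcal R_\Sigma(\theta\Sigma)\succeq\frac\theta{\theta_0}\big(\psi(\theta_0)-CB\delta\big)I\succeq\lambda\theta\big(1-C(B\delta)^{1/7}\big)I,$$
and $\lambda\theta\ge\psi(\theta)$.

For part 2, the density of $\mathcal N(0,I+a(\Sigma-I))$ has second derivative in $a\in[0,1]$ of $L^1$ norm at most $C\delta^2$. Taylor's formula and (3) give $\|\mathrm V(\Sigma)-I\|_F\le(1-1/B)\delta+CB\delta^2$.

For part 3, the direction $u$ has density $(\det\Sigma)^{-1/2}(u^T\Sigma^{-1}u)^{-n/2}$ relative to the uniform law. This is at least $\big(\frac{1-\delta}{1+\delta}\big)^{n/2}\ge\frac12$. ∎

### D.4 Iteration

**Lemma 11.** *There is $c_1=c_1(\phi)>0$ with the following property. Let $0<\eta<1$, and let $\theta_1,\dots,\theta_L\in(0,1]$ satisfy $\theta_{l+1}\ge(1-\chi_l)\psi(\theta_l)$. Suppose that $\chi_l\ge0$, that $\sum_l\chi_l\le c_1$, and that $\chi_l\le c_1(1-\eta)$ for $l\ge L/2$. Then $\theta_L\ge\eta$ whenever*
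$$L\ge\max\{0,\log_\lambda(\eta/\theta_1)\}+C\log\tfrac2{1-\eta}.$$

*Proof.* While $\theta_l\le\frac12$, Lemma 8 gives $\theta_{l+1}\ge(1+c/4)\theta_l$. The sum of $\theta_l^{1/6}$ over these steps is therefore at most $C$. The last inequality of Lemma 8 then gives $\theta_l\ge c\lambda^{l-1}\theta_1$ during this stage. So the sequence reaches $\min\{\eta,\frac12\}$ within $\max\{0,\log_\lambda(\eta/\theta_1)\}+C$ steps. It never falls below that level again, because $\psi$ is increasing.

If $l\ge L/2$ and $\frac12\le\theta_l\le\eta$, Lemma 8 gives $1-\theta_{l+1}\le(1-c/4)(1-\theta_l)$. Hence $O(\log\frac2{1-\eta})$ further steps in the second half reach $\eta$, and the sequence then stays at or above $\eta$. For $C$ large, that many steps are available. ∎

## E Control Above the Threshold

### E.1 Theorem 1 at Infinite Width

Choose
$$\rho=\begin{cases}1-H/(2p)&\text{if }H\le p,\\ \frac12(p/H)^2&\text{if }H>p.\end{cases}$$
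Put $\eta=1-\rho^2$, so that $\eta\le\min\{1,H/p\}$. Take $s$ from Lemma 6 and $M=\lceil9s^3e^{s^2/2}\rceil$. In the first case $s^2\le24p$, and in the second $s^2/2\le H+7p$. In both cases,
$$\tfrac1p\log M\le H/p+C\log(2+H/p).$$
By a volume comparison, the ball $|t|\le\varepsilon$ contains points $t_1,\dots,t_M$ at mutual distances at least $\sigma=\varepsilon M^{-1/p}$.

Fix two of these points. By (5) and Lemmas 5 and 9,
$$\theta_1\ge c\sigma^2/B^2,\qquad \theta_{l+1}\ge\psi(\theta_l).$$
For $x>0$, the quantities $e^{2x}-1$ and $\min\{1,x\}e^{2x}$ agree up to absolute constant factors. Consequently
$$\log_\lambda\frac{\eta B^2}{c\sigma^2}\le L_*(H)+C\log(2+H/p),\qquad \log\frac2{1-\eta}\le C\log(2+H/p).\tag{6}$$
Lemma 11 gives $\theta_L\ge\eta$ for every pair. All cross-covariances of the $y(t_j)$ thus have norm at most $\rho$. By Lemma 6, each target is missed with probability at most $e^{-2H}$. A union bound over the targets finishes the proof. ∎

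For later use, the hypothesis $L\ge\max\{1,L_*(H)\}$ implies
$$H\le CpL,\qquad 1-\eta\ge cL^{-4},\qquad \log M\le CpL,\qquad \log(1/\sigma)\le C(L+\log p).\tag{7}$$

### E.2 Theorem 1 at Finite Width

Keep the same points. Put $\chi=(BL)^{-5}$ and $\delta=(BL)^{-36}$, so that $(B\delta)^{1/7}\le\chi$. All probabilities in Steps 1 and 2 are conditional on the earlier layers.

**Step 1: each batch stays near the fixed point.** Suppose $\|\Sigma^l-I\|_F\le\delta$. By Lemma 10, the same holds at layer $l+1$ unless $\|\Sigma^{l+1}-\mathrm V(\Sigma^l)\|_F>\delta/(2B)$. By (3) and Hoeffding's inequality applied to each entry, this has probability at most $2B^2\exp(-cN\delta^2B^{-6})$.

**Step 2: sampling causes only a small relative loss.** Fix two batches whose covariances at layer $l$ are within $\delta$ of $I$. Suppose that $0\preceq D\preceq Q^l$ and $0<\tau\le1$ satisfy
$$\mathcal R_{\Sigma'^{\,l}}(D)\succeq\tau I,\qquad \operatorname{tr}D\le CB^2\tau .$$
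We claim that $Q^{l+1}\succeq(1-3\chi)\tau I$, outside the exceptional events of Step 1 and a further event of probability at most
$$\exp\big(CB\log(B/(\chi\tau))-cN\chi^4B^{-8}\big).\tag{8}$$

Write $h'=\xi+g$ as in Lemma 5. For a unit vector $v$, put
$$\Delta=v\cdot F(h')-\mathbb E[v\cdot F(h')\mid\xi].$$
Then $\mathbb E\Delta^2\ge\tau$. Jensen's inequality and (3) give $\mathbb E\Delta^4\le C(\operatorname{tr}D)^2\le CB^4\tau^2$.

For any $w$ we have $v\cdot F(h')-w\cdot F(h)=\Delta+b$, where $b$ is a function of $(h,\xi)$ and $\mathbb E[\Delta\mid h,\xi]=0$. Define $X=\min\{(\Delta+b)^2,4R^2\}$. There are two cases.

- If $|b|\le R$, then $X\ge(\Delta+b)^2\mathbf 1\{|\Delta|\le R\}\ge(\Delta+b)^2-4\Delta^4/R^2$.
- If $|b|>R$, then $X\ge\Delta^2\mathbf 1\{|\Delta|\le R/2\}\ge\Delta^2-4\Delta^4/R^2$.

Conditioning on $(h,\xi)$ gives $\mathbb EX\ge\mathbb E\Delta^2-4\mathbb E\Delta^4/R^2$. With $R^2=CB^4\tau/\chi$, this is at least $(1-\chi)\tau$. By Hoeffding's inequality, $\widehat{\mathbb E}X\ge(1-2\chi)\tau$ except with probability $\exp(-cN\chi^4B^{-8})$.

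When both covariances at layer $l+1$ are within $\delta$ of $I$, the minimizer in (4) has $|w|\le2$. On the set $\{|v|=1,\ |w|\le2\}$, the variable $X$ is $CB$-Lipschitz in $(v,w)$. A union bound over a net of mesh $\chi\tau/(CB)$ proves the claim.

**Step 3: iteration.** At layer $0$, apply Step 2 with $D=\frac14\sigma^2qq^T$, using Lemmas 5 and 9. This gives $\theta_1\ge\vartheta_1:=c\sigma^2/B^2$.

At layer $l\ge1$, apply Step 2 with $D=\vartheta_l\Sigma'^{\,l}$, using Lemma 10. This gives
$$\theta_{l+1}\ge\vartheta_{l+1}:=(1-C\chi)\psi(\vartheta_l).$$
By Lemma 8, $\vartheta_l\ge\vartheta_1$ for all $l$. By (7) and (8), the total failure probability over all layers and pairs is at most $e^{-H}$ when $N\ge(BLp)^C$.

By (7), the errors $C\chi$ satisfy the hypotheses of Lemma 11. Together with (6), this gives $\theta_L\ge\eta$ for every pair.

Finally, condition on all weights except those of the last layer. The scores $y(t_j)$ are then jointly Gaussian. By Lemma 10, each target has probability at least $\frac12e^{-H}$ under each of them. Whiten the scores, apply Lemma 6, and sum over the targets. ∎

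### E.3 Proof of Theorem 4

We first show that $\mathcal R_\Sigma(D)\succ0$ whenever $0\preceq D\prec\Sigma$ and $D\ne0$. Suppose $v^T\mathcal R_\Sigma(D)v=0$, and take $w\ne0$ in the range of $D$. The vector $\xi$ has full support, and $F$ is continuous away from $0$. So $v\cdot F(x)=v\cdot F(x+aw)$ whenever both arguments are nonzero. Letting $a\to\infty$ and using scale invariance, we get $v\cdot F\equiv v\cdot F(w)$. Since $\mathbb E_\gamma F=0$ and $\mathbb E_\gamma FF^T=I$, this forces $v=0$.

Use the points of E.1 and fix two of them. Linear independence gives $\Sigma^0\succ0$. The input $x_0(t')$ is at squared distance at least $c\varrho^2\sigma^2$ from the span of the other batch. Hence $Q^0\succeq\sigma^2D_0$, where $D_0\prec\Sigma^0$ is a positive multiple of $qq^T$ that depends only on the Gram matrix.

Set $D_{l+1}=\frac12\mathcal R_{\Sigma^l}(D_l)$. By the first paragraph, $0\prec D_l\prec\Sigma^l$ for $l\ge1$. By Lemma 5, $Q^l\succeq\sigma^2D_l$ for all $l$. So for each fixed $l_0\ge1$ we have $\theta_{l_0}\ge c'\sigma^2$, with $c'>0$ independent of $p,\varepsilon,H$.

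Since $\Sigma^l\to I$, Lemma 10 shows that the convergence is eventually geometric. With Lemma 5, it also gives $\theta_{l+1}\ge(1-\chi_l)\psi(\theta_l)$ for large $l$, with $\chi_l$ decaying geometrically. Choose $l_0$ in this range so that $\sum_{l\ge l_0}\chi_l\le c_1$.

By (7), the remaining hypothesis of Lemma 11 holds for $\theta_{l_0},\dots,\theta_L$ once $L$ exceeds a constant depending only on $\phi$ and the Gram matrix. Enlarge $L_0$ to absorb this constant, $l_0$, and the change from $c/B^2$ to $c'$ in (6). Then $\theta_L\ge\eta$, and Lemmas 6 and 10 finish the proof. ∎

## F No Control Below the Threshold

### F.1 Sensitivity of the Victims

Let $N=\infty$, and write the cross-covariance for $t,t'$ at layer $l$ as $I-D^l$. Then $D^0=\theta qq^T$ as in (5), and $D^{l+1}=\mathcal R_I(D^l)$. Since $\mathcal T$ preserves order, Lemma 5 gives $D^L\preceq\theta\,\mathcal T^L(qq^T)$.

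By symmetry, $\mathbb EJJ^T=\mathbb EJ^TJ=\lambda I$. Taking traces in $\mathcal T(qq^T)=mI+\nu qq^T$ gives $\nu=\lambda-nm$. Thus $\nu$ is the eigenvalue of $\mathcal T$ on $qq^T-I/n$, which is $\lambda^\downarrow_{\mathbb L}$ in the notation of Yang et al. It follows that
$$\mathcal T^L(qq^T)=\frac{\lambda^L-\nu^L}n\,I+\nu^Lqq^T .$$
By Lemma 9, $0\le\nu\le\lambda$, and the first coefficient is at most
$$mL\lambda^{L-1}\le\kappa:=CL\lambda^L/B^2 .$$

By symmetry, the process $Py(t)$ has covariance $b(t,t')P$ for a scalar kernel $b$. The bounds above give
$$b(t,t)=1,\qquad 1-b(t,t')\le\kappa|t-t'|^2 .\tag{9}$$
View $Py(t)$ as a vector in $\mathbb R^n$. Add to it $n^{-1/2}f_0(t)\mathbf 1$, where $f_0$ is an independent Gaussian process with kernel $b$. The resulting process $f(t)$ has i.i.d. coordinates with kernel $b$, and it ranks the victims exactly as $y(t)$ does. We use its continuous version, which exists by (9).

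### F.2 Proof of Theorem 2

**A single ball.** Set
$$\beta=\frac{\min\{1,p/H\}}{2C_1},\qquad s=\frac{\beta^2\sqrt H}{2(\sqrt p+\sqrt{2H})}\le1,\qquad \sigma=\frac s{\sqrt{2\kappa}} .$$
Consider the admissible $t$ within distance $\sigma$ of an admissible $t_0$. Write $f(t)=b(t,t_0)f(t_0)+\tilde f(t)$. The process $\tilde f$ is independent of $f(t_0)$, and $b(t,t_0)\ge\frac12$ by (9).

Let $d=\operatorname{dist}(f(t_0),A_S)$, and suppose $d>0$. Projection onto the convex cone $A_S$ gives a unit vector $v$, determined by $f(t_0)$, with $v\cdot f(t_0)=-d$ and $v\cdot x\ge0$ for all $x\in A_S$. If $f(t)\in A_S$, then $v\cdot\tilde f(t)\ge d/2$.

Given $f(t_0)$, the process $v\cdot\tilde f$ is centered Gaussian and vanishes at $t_0$. Its increments have variance at most $2\kappa|t-t'|^2$. The Sudakov–Fernique inequality, applied against a linear process, bounds its expected supremum by $s\sqrt p$. By the Borell–TIS inequality, the supremum exceeds $s(\sqrt p+\sqrt{2H})$ with probability at most $e^{-H}$. Both inequalities are in Adler & Taylor (2007, Chapter 2).

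Outside that event, hitting $A_S$ requires $d\le\beta^2\sqrt H$. Lemma 7 now gives
$$\Pr(f\text{ hits }A_S\text{ in this ball})\le2e^{-H+\min\{H,p\}/2}.\tag{10}$$

**Covering.** The hypothesis forces $L_*>0$, so (1) gives
$$\varepsilon^2\kappa=a\,(e^{2H/p}-1),\qquad a=CL\lambda^{L-L_*}.$$
By enlarging the constant in the theorem, we can ensure $a\le(2+L_*)^{-C'}$ for any prescribed $C'$.

If $\varepsilon\le\sigma$, one ball suffices, and (10) is at most $2e^{-H/2}\le2/H$. This case always occurs when $H\le p$, because then $s^2\ge cH/p$ and $\varepsilon^2\kappa\le CaH/p$.

Otherwise $\varepsilon>\sigma$ and $H>p$. Then $s\ge c(p/H)^2$ and $H/p\le CL_*$, so
$$\frac{3\varepsilon}\sigma\le C\sqrt a\,\Big(\frac Hp\Big)^2e^{H/p}\le\frac p{eH}\,e^{H/p}.$$
At most $(3\varepsilon/\sigma)^p$ balls cover the admissible set. By (10), the probability of forcing $A_S$ is at most
$$2e^{-p/2}(p/H)^p\le2/H .\qquad∎$$

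### F.3 Proof of Corollary 3

Put $H=n\log2$, so that $L_*(H)=L_c$ and $n/p\le C(1+L_c)$. There are fewer than $e^H$ targets $A_S$, each of probability at least $e^{-H}$. Part 1 follows from Theorem 1.

For part 2, let $H'=\log\binom n{\lfloor n/2\rfloor}$, so that $H-\log(n+1)\le H'\le H$. Since $\frac1p\log(n+1)\le\log(1+n/p)$, the comparison of $e^{2x}-1$ with $\min\{1,x\}e^{2x}$ gives
$$L_c-C\log(2+L_c)\le L_*(H')\le L_c .$$
Theorem 2 then bounds the probability by $2/H'\le C/n$. ∎
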